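# Autoregressive versus Banded Estimates of Large Autocovariance Matrices: Sharp Comparison and Order Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $n\times n$ autocovariance matrix of a stationary series can be estimated by fitting an autoregressive (AR) model, or by banding and tapering the sample autocovariances. We ask how much better either method can be than the other, in operator norm, when an oracle tunes both. For Gaussian series with a positive Hölder spectral density, the AR estimator can win by a factor of order at most $\sqrt{\log n\log\log n}$ and lose by a factor of order at most $\log n$. Both factors are attained. We find the exact rate of the AR estimator over Hölder classes: no choice of order makes it minimax, but averaging over orders does. We also give a selection criterion that matches the better of the two oracles up to a constant, whereas AIC can lose a power of $n$. The upper bounds on rates and the oracle inequality for the criterion also hold for a class of nonlinear series.

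Keywords: Autocovariance matrix, Spectral density, Yule–Walker estimator, Oracle inequality, Nonlinear time series

## 1 Introduction

Suppose we observe $X_1,\dots,X_n$ from a mean zero stationary series with autocovariances $\gamma_k$. Our targets are

$$f(\lambda)=\sum_{k=-\infty}^{\infty}\gamma_ke^{ik\lambda}\qquad\text{and}\qquad \Gamma_n=[\gamma_{|i-j|}]_{i,j=1}^n ,$$

where we omit the usual factor $(2\pi)^{-1}$ from the spectral density.

Two kinds of consistent estimators of $\Gamma_n$ are in use. Wu and Pourahmadi (2009) banded the sample autocovariance matrix, and McMurry and Politis (2010) added a flat-top taper to obtain the banded and tapered (BT) estimator. Xiao and Wu (2012) gave sharp rates for such estimators. Cai, Ren and Zhou (2013) found the minimax rate over Hölder classes. They showed that tapering attains it and that hard banding with a deterministic bandwidth does not.

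The second estimator, proposed by McMurry and Politis (2015, Rejoinder), is the autocovariance matrix of a fitted AR($p$) model. Extending Berk (1974), Wang and Politis (2021) proved its consistency for nonlinear series; the smaller of their two stochastic error bounds is $\sqrt{p^2\log p/n}$. They observed that it beats BT under an AR model and loses under a moving average (MA) model. They left open how to choose $p$ so as to optimize its convergence. The optimality theory for AR fits, such as Shibata (1981) and Goldenshluger and Zeevi (2001), concerns quadratic losses.

Are the AR and MA examples the extreme cases? In other words, how large can the advantage of either estimator be on a given series, if neither is handicapped by its tuning? The answer is asymmetric. An AR(1) model is already a most favorable case for the AR estimator. An MA model of fixed order is not the least favorable case: there are spectral densities on which every relevant order incurs an extra logarithm in the bias. The same effect prevents any order selection rule from being minimax. We show how to remove it, and how to choose the method and its tuning from the data.

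Section 2 defines the estimators. Section 3 gives the exact rate of the AR estimator, and Section 4 compares it with BT. Section 5 treats order selection and discusses the scope of the results. Proofs are in the Appendices.

## 2 Construction of the estimators

Write $\|u\|$ for the supremum norm of a $2\pi$-periodic function $u$, and $T_m(u)$ for the $m\times m$ Toeplitz matrix of its Fourier coefficients. The operator norm $\rho(T_m(u))$ is nondecreasing in $m$ and at most $\|u\|$. Let $\mathcal T_p$ be the real trigonometric polynomials of degree at most $p$, and let $E_p(u)=\min_{t\in\mathcal T_p}\|u-t\|$. Let $S_p$ be the $p$th Fourier partial sum, and put $V_\ell=\ell^{-1}\sum_{p=\ell}^{2\ell-1}S_p$.

The sample autocovariances are $\hat\gamma_k=n^{-1}\sum_{t=1}^{n-|k|}(X_t-\bar X)(X_{t+|k|}-\bar X)$. Put $I_n(\lambda)=\sum_{|k|<n}\hat\gamma_ke^{ik\lambda}$ and $\hat\Gamma_m=T_m(I_n)$.

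For $0\le p<n$, let $\hat f_p^{AR}$ be the spectral density of the Yule–Walker AR($p$) fit, and let $\hat\sigma_p^2$ be its innovation variance. (If $\hat\gamma_0=0$, set $\hat f_p^{AR}=1$.) An AR($p$) density is determined by its first $p+1$ autocovariances, so $\hat f_p^{AR}$ is the unique positive function $u$ with

$$1/u\in\mathcal T_p,\qquad S_pu=S_pI_n. \tag{1}$$

The BT estimator with the trapezoidal taper of Politis and Romano (1995) is $\hat f_\ell^{BT}=V_\ell I_n$, for $1\le\ell<n$. We also define the order-averaged estimator

$$\hat f_p^{AV}=\Big(\frac1p\sum_{k=p}^{2p-1}\frac1{\hat f_k^{AR}}\Big)^{-1},\qquad 1\le p\le n/2 .$$

It is again an AR spectral density. Burg (1972) showed that the harmonic mean over orders $0,\dots,p-1$ is Capon's estimator, so $\hat f_p^{AV}$ is a flat-top version of the latter.

Each spectral estimate $u$ gives the matrix estimate $T_n(u)$, with loss $L(u)=\rho(T_n(u)-\Gamma_n)\le\|u-f\|$. The oracle losses are

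$$L_n^{AR}=\min_pL(\hat f_p^{AR}),\qquad L_n^{BT}=\min_\ell L(\hat f_\ell^{BT}),\qquad L_n^{AV}=\min_pL(\hat f_p^{AV}).$$

The oracle sees both the data and $\Gamma_n$, so a lower bound on $L_n^{AR}$ applies to every order selection rule.

Fix $\beta>0$, $M>0$ and $F>1$. Let $\mathcal F=\mathcal F(\beta,M,F)$ be the Hölder–Zygmund class of even functions with

$$1/F\le f\le F,\qquad E_m(f)\le M(m+1)^{-\beta}\quad(m\ge0).$$

For upper bounds we assume a Hanson–Wright inequality for $X=(X_1,\dots,X_n)'$.

**Condition (Q).** There is $K\ge\|f\|$ such that, for all $n$, all symmetric matrices $A$ and all $y>0$,

$$P\Big(|X'AX-\mathbb EX'AX|>K\big\{\sqrt{y\operatorname{tr}A^2}+y\rho(A)\big\}\Big)\le2e^{-y}.$$

Gaussian series satisfy (Q) with $K=2\|f\|$. Adamczak (2015) proved such an inequality for every mean zero vector whose convex Lipschitz functions have sub-Gaussian concentration. Hence (Q) holds, with $K$ an absolute multiple of $(\sum a_j)^2$, for centered series $X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ with i.i.d. standard normal $\epsilon_t$ and $|g(x)-g(x')|\le\sum a_j|x_j-x'_j|$, where $\sum a_j<\infty$. After centering, this includes the nonlinear model $X_t=0.5|X_{t-1}|+\epsilon_t$ simulated by Wang and Politis (2021).

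We say that $Y_n=O_p(Y_n')$ *uniformly* if for each $\eta>0$ there are $C$ and $n_0$ with $P(Y_n>CY_n')\le\eta$ for all $n\ge n_0$ and all series considered, with $\beta,M,F,K$ fixed. Here $Y_n'$ may be random.

## 3 Rate of the AR-based spectral estimator

Define

$$N_m=\|S_{m-1}(I_n-f)\|\ \ge\ \rho(\hat\Gamma_m-\Gamma_m),\qquad x_m=\frac{m(1+\log m)}n,\qquad s_m=\sqrt{x_m}+x_m .$$

We also use $s_m$ for real $m\ge1$. Because the oracle order is random, we need to control the sampling error from both sides, for all $m$ at once. The upper bound is of a standard kind; compare Xiao and Wu (2012) and Kabanava and Rauhut (2017).

**Lemma 1.** *There are absolute constants $C_0$ and $C$ such that, under (Q), the variable $Z=\max_{m\le n}(N_m-C_0Ks_m)_+$ satisfies $\mathbb EZ\le CK/\sqrt n$.*

**Lemma 2.** *Let $n_*=\lfloor n^{1/(\beta+1)}\rfloor$. Uniformly over Gaussian series with $f\in\mathcal F$,*

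$$\max_{m\le n_*}\frac{s_m}{\rho(\hat\Gamma_m-\Gamma_m)}=O_p(1).$$

Next we linearize the Yule–Walker map. The linear term can exceed the perturbation by a factor $\log p$, but the remainder cannot.

**Lemma 3.** *Let $0<\alpha<1$. Let $t\in\mathcal T_p$ satisfy $1/M_0\le t\le M_0$ and $|t(\lambda)-t(\mu)|\le M_0|\lambda-\mu|^\alpha$, and put $g=1/t$. There are $c,C>0$, depending only on $\alpha$ and $M_0$, with the following property. If $h$ is real and continuous with $\|h\|\log^3(p+2)\le c$, then some positive $\tilde t\in\mathcal T_p$ satisfies $S_p(1/\tilde t)=S_p(g+h)$ and*

$$\|1/\tilde t-g-S_ph\|\le C\|h\|.$$

*When $t\equiv1$, the right side can be replaced by $C\|h\|^2\log^3(p+2)$.*

**Corollary 1.** *Let $f\in\mathcal F$. There are $c,C>0$, depending only on $\mathcal F$, such that each bound below holds for every data set for which the indicated $\varepsilon$ satisfies $\varepsilon\log^3(p+2)\le c$.*

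*(a) With $\varepsilon=N_{p+1}+E_p(1/f)$: $\ \|\hat f_p^{AR}-f\|\le C\{N_{p+1}+E_p(1/f)\log(p+2)\}$.*

*(b) With $q=\lfloor p/3\rfloor$ and $\varepsilon=N_{p+1}+E_q(f)+E_q(1/f)$: $\ \|\hat f_p^{AR}-S_pf\|\le C\varepsilon$.*

*(c) With $\varepsilon=N_{2p}+E_p(1/f)$: $\ \|\hat f_p^{AV}-f\|\le C\varepsilon$.*

By part (b), we can defeat the oracle with a density whose partial sums are *all* poor. Functions of this kind go back to Busko (1970) and Oskolkov (1972). We build an explicit one from Fejér's classical polynomials. For $j\ge16$, let $\lambda_j=2\pi\sqrt2\,j$ and

$$Q_j(x)=\sum_{4j^2<k\le j^3/2}\frac{\cos((j^3-k)x)-\cos((j^3+k)x)}{k},\qquad H_j(\lambda)=Q_j(\lambda-\lambda_j)+Q_j(\lambda+\lambda_j).$$

**Lemma 4.** *Let $J\ge16$ and $H=\sum_{J\le j\le J^{3/2}}a_jH_j$ with $|a_j|\le1$. For an absolute constant $C$ we have $\|H\|\le C$ and*

$$|S_pH(\lambda_i)-a_i\log i|\le C\qquad\text{whenever } J\le i\le J^{3/2}\text{ and } i^3\le p<(i+1)^3 .$$

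The minimax rate for the loss $L$ at smoothness $\beta$ is $r_n=(\log n/n)^{\beta/(2\beta+1)}$; see Cai, Ren and Zhou (2013). The AR estimator misses it.

**Theorem 1.** *Put $r_n^{AR}=r_n(\log n)^{1/(2\beta+1)}$.*

*(a) If $p\asymp(n\log n)^{1/(2\beta+1)}$, then $\|\hat f_p^{AR}-f\|=O_p(r_n^{AR})$, uniformly over series satisfying (Q) with $f\in\mathcal F$.*

*(b) For small $\delta>0$, the function $f_*=1+\delta\sum_{j\ge16}j^{-3\beta}H_j$ belongs to $\mathcal F$. For the Gaussian series with this spectral density, $r_n^{AR}=O_p(L_n^{AR})$.*

Thus a single fixed process defeats every order selection rule at all large sample sizes, for both the matrix loss and the uniform spectral loss.

## 4 Comparison of the autocovariance matrix estimators

Our main result compares the two methods on each individual series. Put $b_n=\sqrt{\log n\,\log\log n}$.

**Theorem 2.** *Uniformly over Gaussian series with $f\in\mathcal F$,*

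$$L_n^{BT}=O_p(b_nL_n^{AR})\qquad\text{and}\qquad L_n^{AR}=O_p(L_n^{BT}\log n). \tag{2}$$

*Both factors are attained. For every AR(1) density in $\mathcal F$ with nonzero coefficient, $b_nL_n^{AR}=O_p(L_n^{BT})$. Along a suitable sequence $f_n\in\mathcal F$, $L_n^{BT}\log n=O_p(L_n^{AR})$.*

**Remark 1.** For a fixed MA density in $\mathcal F$, Corollary 1(a) with $p$ a large multiple of $\log n$ gives $L_n^{AR}=O_p(b_n/\sqrt n)$. By Lemma 2, the AR estimator then loses a factor of at most $b_n$. So the MA examples of Wang and Politis (2021, Remark 4) are not its worst case, while their AR examples already include its best case.

Averaging over orders removes both the asymmetry in (2) and the defect in Theorem 1.

**Theorem 3.** *(a) If $p\asymp(n/\log n)^{1/(2\beta+1)}$, then $\|\hat f_p^{AV}-f\|=O_p(r_n)$, uniformly over series satisfying (Q) with $f\in\mathcal F$.*

*(b) Uniformly over Gaussian series with $f\in\mathcal F$, we have $L_n^{AV}=O_p(\min\{L_n^{AR},\,b_nL_n^{BT}\})$.*

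## 5 Order selection and discussion

### 5.1 A criterion for the operator norm

AIC can overlook a narrow spectral peak that dominates the operator norm. Cai, Low and Zhao (2007) study a related conflict between global and local risks in nonparametric estimation.

**Theorem 4.** *Let $\hat p$ minimize $n\log\hat\sigma_p^2+2p$ over $0\le p\le p_{\max}$, where $p_{\max}\log n/n\to0$. There are $c>0$ and Gaussian series with $f_n\in\mathcal F$ such that*

$$P\big(L(\hat f^{AR}_{\hat p})\ge c\,n^{-\beta/(2\beta+2)}\big)\to1 .$$

By Theorem 1(a), this is worse than the oracle by a power of $n$.

All our estimators are real rational functions of $z=e^{i\lambda}$ without poles on the unit circle. For such a function $u$, let $z_1,z_2,\dots$ be its poles in $|z|<1$, with multiplicity, and define its *resolution*

$$R(u)=1+\max_\lambda\sum_j\frac{1-|z_j|^2}{|e^{i\lambda}-z_j|^2}.$$

For example, $R(\hat f_\ell^{BT})\le2\ell$. Given a finite family $\mathcal U$ of such functions, which may depend on the data in any way, let $\hat u$ minimize

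$$\operatorname{Crit}(u)=\max_{m\le n}\big[\rho(\hat\Gamma_m-T_m(u))-\tau s_m\big]_++\tau s_{R(u)} . \tag{3}$$

The form of (3) follows Goldenshluger and Lepski (2011). See also the preprint arXiv:2612.19313 on operator norm selection of bandwidths for high-dimensional covariance matrices. The point here is that the difference of any two rational candidates is detected by a leading block whose size is proportional to their resolutions. This permits comparisons between families that are neither nested nor linear in $I_n$.

**Theorem 5.** *Assume (Q), and let $Z$ be as in Lemma 1. There is an absolute constant $C$ such that, whenever $\tau\ge C_0K$,*

$$L(\hat u)\le C\min_{u\in\mathcal U}\{L(u)+\tau s_{R(u)}\}+CZ .$$

This finite-sample inequality requires neither smoothness nor positivity of $f$.

**Corollary 2.** *Let $f\in\mathcal F$, and let $\mathcal U$ consist of all the AR, BT and averaged estimators.*

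*(a) Under (Q) with a fixed $\tau\ge C_0K$, we have $L(\hat u)=O_p(r_n)$ uniformly. For each fixed AR or MA density of finite order, $L(\hat u)=O_p(n^{-1/2})$.*

*(b) For Gaussian series, take $\tau=3C_0\,\rho(\hat\Gamma_{\lceil\sqrt n\rceil})$. Then, uniformly,*

$$L(\hat u)=O_p\big(\min\{L_n^{AR},\,L_n^{BT},\,r_n\}\big).$$

*If $\mathcal U$ is restricted to the AR estimators, the selected order satisfies $L(\hat f^{AR}_{\hat p})=O_p(L_n^{AR})$ uniformly.*

The rule in (b) uses no knowledge of $\beta$, $M$ or $F$. For Gaussian series it answers, up to a constant factor, the order selection question of Wang and Politis (2021).

### 5.2 Discussion

Gaussianity enters Theorem 2 only through (Q) and Lemma 2; we have not proved the latter for nonlinear series. The constants in (2) depend on $F$, so (2) does not limit the advantage of AR fitting when spectral peaks grow with $n$. Finally, our constants are not optimized, and we make no claim about numerical performance in small samples.

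## Appendices

Constants $c,C$ may change from line to line. We use four facts about approximation.

**(A1)** We have $\|S_pu\|\le C\log(p+2)\|u\|$. The Fejér mean $\bar S_mu(\lambda)=m^{-1}\sum_{p<m}S_pu(\lambda)$ is a Rayleigh quotient of $T_m(u)$, and $V_\ell=2\bar S_{2\ell}-\bar S_\ell$ fixes $\mathcal T_\ell$. Hence

$$\|V_\ell u\|\le3\rho(T_{2\ell}(u)),\qquad\|V_\ell u-u\|\le4E_\ell(u).$$

The Fejér kernel $W_m(\lambda)=\sum_{|k|<m}(1-|k|/m)e^{ik\lambda}$ satisfies $0\le W_m\le m$ and $\bar S_mW_m(0)\ge2m/3$.

**(A2)** If $\|u\|\le C$ and $E_m(u)\le C(m+1)^{-\beta}$ for all $m$, then $u$ has bounded Hölder norm of exponent $\alpha=\min(\beta,1)/2$. This is Bernstein's inverse theorem. It also applies to every best approximant $t$ of $u$, since $E_m(t)\le2E_m(u)$ for all $m$.

**(A3)** For $f\in\mathcal F$, $E_m(1/f)\le C(m+1)^{-\beta}$. To see this, let $\theta(d)=\min_{t\in\mathcal T_d}\|1-ft\|$, which tends to zero uniformly by (A2). For $t,U\in\mathcal T_d$,

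$$1-ft(2-Ut)=(1-ft)^2+ft^2(U-f).$$

Thus $\theta(3d)\le\theta(d)^2+CE_d(f)\le\frac12 3^{-\beta}\theta(d)+Cd^{-\beta}$ for large $d$. Iteration gives the claim.

**(A4)** If $t\in\mathcal T_d$ and $1/C\le t\le C$, then $E_{kd}(1/t)\le C'e^{-ck}$. This follows by truncating $1/t=C^{-1}\sum_{j\ge0}(1-t/C)^j$.

### Lemma 1

*Proof.* Let $\Pi_0$ be the centering matrix, and let $A$ have entries $n^{-1}\cos((j-k)\lambda)1_{\{|j-k|<m\}}$. Then $S_{m-1}I_n(\lambda)=X'\Pi_0A\Pi_0X$. Both $\rho(A)$ and $\operatorname{tr}A^2$ are at most $2m/n$, and the same holds for $\Pi_0A\Pi_0$.

Without centering, the bias is $-(m/n)(S_{m-1}-\bar S_m)f(\lambda)$. Since $I-\Pi_0$ has rank one, centering changes the mean by at most $2\rho(A)\|f\|$. The total bias is therefore at most $CKx_m$.

By Bernstein's inequality, $N_m$ is at most twice the corresponding maximum over $7m$ equally spaced points. Apply (Q) at these points with $4(1+\log m)+y$ in place of $y$. This gives

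$$P\big(N_m>C_0Ks_m(1+y)\big)\le m^{-3}e^{-y}\qquad(y\ge0).$$

Hence $\mathbb EZ\le C_0K\sum_ms_mm^{-3}\le CK/\sqrt n$. □

### Lemma 2

*Proof.* We use the mixture method familiar from minimax lower bounds. Let $m\le n_*$ and let $n$ be large, so that $s_m\le2\sqrt{x_m}$ is small. Put $a=s_m/(6F)$, $\omega_j=2\pi j/m$ and

$$w_j(\lambda)=m^{-1}\{W_m(\lambda-\omega_j)+W_m(\lambda+\omega_j)\},\qquad j=1,\dots,m .$$

Then $w_j\ge0$ and $\sum_jw_j=2$. Let $P_j$ be the Gaussian law with spectral density $f+aw_j$, and let $\bar P=m^{-1}\sum_jP_j$. The matrices $A_j=a\Gamma_n^{-1/2}T_n(w_j)\Gamma_n^{-1/2}$ are positive semidefinite, with $\rho(\sum_jA_j)\le2aF\le1/2$ and $\operatorname{tr}A_j\le2aFn/m$. Gaussian integration gives

$$\mathbb E\Big[\frac{dP_i}{dP}\frac{dP_j}{dP}\Big]=\det(I-A_iA_j)^{-1/2}\le e^{\operatorname{tr}A_iA_j}.$$

The traces are nonnegative, and $\sum_j\operatorname{tr}A_iA_j\le4a^2F^2n/m\le(1+\log m)/2$. Since $\sum_j(e^{y_j}-1)\le e^{\sum_jy_j}$ for $y_j\ge0$, we get $\chi^2(\bar P,P)\le2m^{-1/2}$. The total variation distance between $\bar P$ and $P$ is therefore at most $m^{-1/4}$.

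The statistic $Y_j=\bar S_m(I_n-f)(\omega_j)$ is at most $\rho(\hat\Gamma_m-\Gamma_m)$. Under $P_j$ its mean is at least $2a/3-Cx_m\ge a/2$, by (A1) and the bias bound in Lemma 1. Condition (Q) then gives $P_j(Y_j\le a/4)\le2m^{-c}$. Consequently

$$P\big(\rho(\hat\Gamma_m-\Gamma_m)\le s_m/(24F)\big)\le m^{-1/4}+2m^{-c}.$$

The sum of these bounds over powers of two $m\ge m_0$ is small when $m_0$ is a large power of two. Monotonicity of $\rho(\hat\Gamma_m-\Gamma_m)$ and $s_{2m}\le4s_m$ cover the other $m\ge m_0$.

For $m<m_0$, use $\rho(\hat\Gamma_m-\Gamma_m)\ge|\hat\gamma_0-\gamma_0|$. Here $n\hat\gamma_0$ is a sum of $n-1$ independent $\chi_1^2$ variables with weights in $[1/F,F]$. The Berry–Esseen theorem gives $P(|\hat\gamma_0-\gamma_0|\le y/\sqrt n)\le C(y+n^{-1/2})$, which completes the proof. □

### Lemma 3

*Proof.* Write $t=|a(e^{i\lambda})|^2$, where $a$ is a polynomial of degree at most $p$ with $a(0)>0$ and no zeros in $|z|\le1$. The function $\psi(\lambda)=\arg a(e^{i\lambda})$ is conjugate to $\frac12\log t$. By Privalov's theorem, its $\alpha$-Hölder norm is at most $C$.

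Let $B(z)=z^p\,\overline{a(1/\bar z)}/a(z)$, a Blaschke product of degree $p$. The space $\mathcal H=\{q/a:\deg q\le p\}$ is the orthogonal complement of $zBH^2$ in the Hardy space $H^2$. Its reproducing kernel is

$$k(z,w)=\frac{1-zB(z)\overline{wB(w)}}{1-z\bar w}.$$

The space $\mathcal H$ contains the constants, and $q/a=gq\bar a$ on the circle. Counting dimensions, $\mathcal H+\overline{\mathcal H}$ is the complex span of $g\mathcal T_p$. Hence the orthogonal projection $\Pi$ of $L^2(d\lambda/2\pi)$ onto $g\mathcal T_p$ has kernel

$$2\operatorname{Re}k-1=\frac{\sin\{(p+\frac12)(\lambda-\mu)-2\psi(\lambda)+2\psi(\mu)\}}{\sin\{(\lambda-\mu)/2\}}.$$

For $|\lambda-\mu|\le\pi$, this differs from the Dirichlet kernel by at most $C|\lambda-\mu|^{\alpha-1}$. The same is true after multiplying it by $g(\lambda)/g(\mu)$. Therefore, for bounded $u$,

$$\|g\Pi(u/g)-S_pu\|\le C\|u\|,\qquad\|\Pi u\|\le\Lambda\|u\|, \tag{4}$$

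where $\Lambda=C\log(p+2)\ge1$.

Put $y=\Pi(h/g)$. For small $c$ we have $\Lambda\|y\|\le1/16$. Then $v\mapsto-y+\Pi(v^2/(1+v))$ is a contraction of $\{v\in g\mathcal T_p:\|v\|\le2\|y\|\}$ into itself. Let $v$ be its fixed point and put $\tilde t=t(1+v)$, a positive element of $\mathcal T_p$. We obtain

$$\frac{1/\tilde t-g}{g}=-v+\frac{v^2}{1+v}=y+(I-\Pi)\frac{v^2}{1+v}. \tag{5}$$

Thus $\Pi\{(1/\tilde t-g-h)/g\}=0$, which says that $S_p(1/\tilde t)=S_p(g+h)$. The last term of (5) is at most $C\Lambda\|y\|^2\le C\Lambda^3\|h\|^2\le C\|h\|$. Now apply (4). If $t\equiv1$, then $\Pi=S_p$ and only that last term remains. □

### Corollary 1

*Proof.* Let $t_d$ be the best approximant of $1/f$ in $\mathcal T_d$. Put $t=t_p$ and $g=1/t$. By (A2), (A3) and the smallness of $\varepsilon$, Lemma 3 applies to $t$, and $\|f-g\|\le CE_p(1/f)$.

(a) Take $h=S_p(I_n-f)+f-g$. Then $S_p(g+h)=S_pI_n$, so (1) and Lemma 3 give

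$$\hat f_p^{AR}=g+S_p(f-g)+O\big(N_{p+1}+E_p(1/f)\big) \tag{6}$$

in supremum norm. Now use (A1).

(b) By (6), it suffices to show that $\|g-S_pg\|\le C\varepsilon$. Let $U$ be the best approximant of $f$ in $\mathcal T_q$, and let $w=t-t_q\in\mathcal T_p$. Then

$$g=(2U-U^2t_q)-U^2w+t(g-U)^2 .$$

Apply $I-S_p$. The first term lies in $\mathcal T_p$ and is annihilated. The last contributes at most $C\varepsilon^2\log(p+2)\le C\varepsilon$. For the middle term, $(I-S_p)(U^2w)=U^2S_pw-S_p(U^2w)$. By (A2), this commutator has kernel bounded by $C|\lambda-\mu|^{\alpha-1}$, so it contributes at most $C\|w\|\le C\varepsilon$.

(c) Take $h=S_{2p-1}(I_n-f)+f-g$, so that $\|h\|\le C\varepsilon$. Lemma 3 at each order $k\in[p,2p)$ gives $\hat f_k^{AR}=g+S_kh+O(\varepsilon)$. The arithmetic mean over $k$ is $g+V_ph+O(\varepsilon)=f+O(\varepsilon)$. Each term is within $C\varepsilon\log(p+2)$ of $g$. So the harmonic and arithmetic means differ by at most $C\varepsilon^2\log^2(p+2)\le C\varepsilon$. □

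### Lemma 4

*Proof.* We have $Q_j(x)=2\sin(j^3x)\sum_{4j^2<k\le j^3/2}k^{-1}\sin kx$, so $\|Q_j\|\le C$. The coefficients of $Q_j$ are monotone on each side of frequency $j^3$ and bounded by $1/(4j^2)$. Summation by parts gives $|S_pQ_j(x)|\le C/(j^2|x|)$ for $0<|x|\le\pi$ and every $p$. The same bound thus holds for $Q_j$ itself.

The distance from $k\sqrt2$ to the integers is at least $c/k$ for $k\ge1$. Hence the centers $\pm\lambda_j$, $j\le J^{3/2}$, are $cJ^{-3/2}$-separated modulo $2\pi$. At any $\lambda$, all centers except the nearest contribute at most

$$CJ^{-2}\sum_{k\le2J^{3/2}}J^{3/2}/k\le C$$

to $H$ or to $S_pH$. The nearest contributes $O(1)$ to $H$. At $\lambda=\lambda_i$, since $i^3\le p<i^3+4i^2$, its contribution to $S_pH$ is

$$a_i\sum_{4i^2<k\le i^3/2}k^{-1}=a_i\log i+O(1).\qquad\square$$

### Theorem 1

*Proof.* Part (a) follows from Corollary 1(a), Lemma 1 and (A3), because $s_{p+1}\asymp p^{-\beta}\log p\asymp r_n^{AR}$.

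Before proving (b), we record facts that will also be used later. For Gaussian series with $f\in\mathcal F$, given $\eta>0$, Lemmas 1 and 2 provide a constant $D$ and, for large $n$, an event $\Omega$ of probability at least $1-\eta$ on which

$$N_m\le Ds_m\quad(m\le n),\qquad\rho(\hat\Gamma_m-\Gamma_m)\ge s_m/D\quad(m\le n_*).$$

On $\Omega$, constants may depend on $D$. Both $\hat f_p^{AR}$ and $\hat f_p^{BT}$ reproduce $\hat\gamma_0,\dots,\hat\gamma_p$, so

$$L(\hat f_p^{AR}),\ L(\hat f_p^{BT})\ \ge\ s_{\min(p+1,n_*)}/D. \tag{7}$$

Also, for $2\ell\le n$,

$$\|\hat f_\ell^{BT}-f\|\le Ds_{2\ell}+4E_\ell(f). \tag{8}$$

By (8) and the argument for (a), both oracle losses are at most $Cr_n^{AR}=o(s_{n_*})$. Hence (7) shows that both oracle parameters are less than $n_*$. Finally,

$$1/C\le\hat f_p^{AR}\le C\qquad(p<n_*). \tag{9}$$

For $p$ above a constant $p_0$, this follows from Corollary 1(a) and (A3). For $p\le p_0$ it follows by compactness, since the eigenvalues of $\hat\Gamma_{p+1}$ lie in $[1/(2F),2F]$.

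(b) Lemma 4, applied to dyadic blocks of indices, gives $\|\sum_{j\ge J}j^{-3\beta}H_j\|\le CJ^{-3\beta}$. Each $H_j$ is even, with frequencies in $[j^3/2,3j^3/2]$. Thus $f_*\in\mathcal F$ for small $\delta$.

Let $i^3\le p<(i+1)^3$ with $i\ge32$. The operator $S_p$ fixes the terms with $j<i/2$ and annihilates those with $j>2i$. Lemma 4, applied to the remaining terms, yields

$$(S_pf_*-f_*)(\lambda_i)=\delta i^{-3\beta}(\log i+O(1)). \tag{10}$$

On $\Omega$, for a large constant $p_1$ and $p_1\le p<n_*$, (A1) and Corollary 1(b) give

$$\begin{aligned}3L(\hat f_p^{AR})&\ge\|V_p(\hat f_p^{AR}-f_*)\|\\&\ge\|S_pf_*-f_*\|-4E_p(f_*)-3\|\hat f_p^{AR}-S_pf_*\|\\&\ge cp^{-\beta}\log p-Cs_{p+1}.\end{aligned}$$

Together with (7), this gives $L(\hat f_p^{AR})\ge c(p^{-\beta}\log p+s_{p+1})\ge cr_n^{AR}$. Orders $p\ge n_*$ are covered by (7).

For each $p<p_1$, $\hat f_p^{AR}$ converges in probability to an AR density. By (10), the Fourier series of $f_*$ does not converge geometrically, so this limit differs from $f_*$ in some autocovariance. The loss therefore stays bounded away from zero in probability. □

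### Theorem 2

*Proof.* We work on $\Omega$. Let $k=\lceil C\log n\rceil$, with $C$ so large that the bound in (A4) is at most $1/n$ in both uses below. For $m\le n_*$ and large $n$, we have $4km\le n/2$ and

$$s_{4km}\le Cb_ns_m,\qquad s_{4km}\log^3n\to0\ \text{ uniformly in } m. \tag{11}$$

*First bound in (2).* Let $u=\hat f_p^{AR}$ attain $L_n^{AR}$, and take $\ell=k(p+1)$. By (9) and (A4), $E_\ell(u)\le1/n$. By (A1),

$$\|\hat f_\ell^{BT}-u\|\le\|V_\ell(I_n-f)\|+\|V_\ell(f-u)\|+\|V_\ell u-u\|\le Ds_{2\ell}+3L_n^{AR}+4/n .$$

By (7) and (11), this is at most $Cb_nL_n^{AR}$. The triangle inequality gives the bound.

*Second bound in (2).* The loss does not involve lags beyond $n$, so we pass to $f^\circ=V_{\lfloor n/2\rfloor}f$. For large $n$, this function lies in $\mathcal F(\beta,3M,2F)$ and gives the same $N_m$ for $m\le n/2$. Since Corollary 1 is deterministic, it applies to $f^\circ$.

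Let $U=\hat f_\ell^{BT}\in\mathcal T_{2\ell}$ attain $L_n^{BT}$. By (A1),

$$\|U-f^\circ\|=\|V_{\lfloor n/2\rfloor}(U-f)\|\le3L_n^{BT}.$$

So $L(f^\circ)\le4L_n^{BT}$, and $U$ is bounded above and away from zero. With $p=2k\ell$, (A4) and (7) give

$$E_p(1/f^\circ)\le\|1/f^\circ-1/U\|+1/n\le CL_n^{BT}. \tag{12}$$

Corollary 1(a), (7) and (11) now yield $\|\hat f_p^{AR}-f^\circ\|\le C(b_n+\log n)L_n^{BT}$, as required.

*Sharpness of $b_n$.* For an AR(1) density, Corollary 1(a) gives $L_n^{AR}\le C/\sqrt n$. If $\ell\le c\log n$ with $c$ small, then $L(\hat f_\ell^{BT})\ge|\gamma_{2\ell}|\ge n^{-1/4}$. For larger $\ell$, (7) gives $L(\hat f_\ell^{BT})\ge c'b_n/\sqrt n$.

*Sharpness of $\log n$.* Put $J=\lfloor n^{1/(20\beta+20)}\rfloor$, $\varepsilon=s_{J^3}$ and

$$f_n(\lambda)=1+\varepsilon\Big\{(\log n)\cos(J^3\lambda)+\sum_{J\le j\le J^{3/2}}H_j(\lambda)\Big\}.$$

This polynomial has degree at most $2J^{9/2}$, and $\|f_n-1\|\le C\varepsilon\log n=o(J^{-9\beta/2})$. Hence $f_n\in\mathcal F$ for large $n$. By Lemma 4 and (8) with $\ell=J^3$, we have $L_n^{BT}\le C\varepsilon$.

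For $p\ge J^4$, (7) gives $L(\hat f_p^{AR})\ge s_{J^4}/D\ge\varepsilon\log n$. For $p<J^4$ we have

$$\|S_pf_n-f_n\|\ge c\varepsilon\log n .$$

This follows from the Fourier coefficient at frequency $J^3$ if $p<J^3$, and from Lemma 4 otherwise.

For these $p$, apply Lemma 3 with $t\equiv1$ and $h=S_p(I_n-f_n)+f_n-1$. Since $\|h\|\le n^{-1/3}$, we obtain

$$\|\hat f_p^{AR}-S_pf_n\|\le N_{p+1}+Cn^{-2/3}\log^3n\le Cs_{p+1}\le CL(\hat f_p^{AR}).$$

The operator $V_{\lfloor n/2\rfloor}$ fixes $S_pf_n-f_n$. By (A1),

$$c\varepsilon\log n\le3L(\hat f_p^{AR})+3\|\hat f_p^{AR}-S_pf_n\|\le CL(\hat f_p^{AR}).$$

Thus $L_n^{AR}\ge c\varepsilon\log n\ge c'L_n^{BT}\log n$. □

### Theorem 3

*Proof.* Part (a) follows from Corollary 1(c), Lemma 1 and (A3), since $s_{2p}\asymp p^{-\beta}\asymp r_n$.

For (b), work on $\Omega$. Combining (12) with Corollary 1(c), (7) and (11) gives $L_n^{AV}\le Cb_nL_n^{BT}$.

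Now let $u=\hat f_p^{AR}$ attain $L_n^{AR}$. By (9), (A4) and (A1), $\|u-f^\circ\|\le4/n+3L_n^{AR}$. Hence both $L(f^\circ)$ and $E_{p+1}(1/f^\circ)$ are at most $CL_n^{AR}$. Corollary 1(c) at order $p+1$, together with (7), gives $L(\hat f_{p+1}^{AV})\le CL_n^{AR}$. □

### Theorem 4

*Proof.* Put $m=\lfloor n^{1/(2\beta+2)}\rfloor$, $\delta=\min(M,1/4)$ and $f_n=1+\delta n^{-1/2}W_m$. The peak has height $a=\delta m/\sqrt n\le Mm^{-\beta}$, so $f_n\in\mathcal F$ for large $n$. Also $a\asymp n^{-\beta/(2\beta+2)}$, and $\rho(\Gamma_n-I)\ge2a/3$ by (A1).

Let $G_p^2=\sum_{k=1}^p\hat\gamma_k^2$. For $k\ge1$, we have $\operatorname{Var}\hat\gamma_k\le\|f_n\|^2/n$ and $|\mathbb E\hat\gamma_k|\le\delta/\sqrt n+C/n$. Thus $n\mathbb EG_p^2\le1.1p$ for large $n$.

The variable $G_p$ is the maximum of $n^{-1}X'\Pi_0T_n(\varphi)\Pi_0X$ over $\varphi=\sum_{k=1}^pa_k\cos k\lambda$ with $\sum a_k^2=1$. For such $\varphi$, Parseval's identity gives

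$$|T_n(\varphi)\Pi_0X|^2\le\frac n{2\pi}\int_{-\pi}^{\pi}\varphi^2I_n\le\frac n2\,\rho(\hat\Gamma_{2p+1}).$$

So $|\nabla G_p|^2\le2\rho(\hat\Gamma_{2p+1})/n$ almost everywhere. The Gaussian Poincaré inequality and Lemma 1 give $\operatorname{Var}G_p\le C/n$ for $p\le p_{\max}$. Hence $P(nG_p^2>1.3p)\le C/p$.

Sum this over a geometric grid of ratio $1.1$ and use the monotonicity of $G_p$. With probability tending to one, $nG_p^2\le1.5p$ for all $\log n\le p\le p_{\max}$. The Yule–Walker equations give $\hat\gamma_0-\hat\sigma_p^2\le\rho(\hat\Gamma_p^{-1})G_p^2$, and $\rho(\hat\Gamma_{p_{\max}+1}-I)\to0$ in probability. Therefore, with probability tending to one, $n\log(\hat\gamma_0/\hat\sigma_p^2)<2p$ for all these $p$, and so $\hat p<\log n$.

Uniformly in $p<\log n$, we have $\|S_pI_n-1\|=O_p(n^{-1/2}\log n)$. Lemma 3 with $t\equiv1$ gives $\|\hat f_{\hat p}^{AR}-1\|=o_p(a)$. Thus $L(\hat f_{\hat p}^{AR})\ge a/2$ with probability tending to one. □

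### Theorem 5

*Proof.* We use the rational Bernstein inequality of Borwein and Erdélyi (1996). If a rational function $v$ has no poles on the unit circle, then for $|z|=1$, $|v'(z)|$ is at most $\|v\|$ times the larger of the sums of $\big|1-|z_j|^2\big|/|z-z_j|^2$ over the poles inside and outside the circle. By passage to the limit, a pole at infinity contributes 1. If $v$ is real on the circle, the two sums coincide, and so $\|v'\|\le R(v)\|v\|$.

Let $|v|$ be maximal at $\lambda_0$. Test $T_m(v)$ on the unit vector proportional to $(\sin(\pi k/(m+1)))_{k=1}^m$, modulated to frequency $\lambda_0$. The Rayleigh quotient is $\int v(\lambda_0+x)\,d\nu(x)$, where $\nu$ is a probability measure on $[-\pi,\pi]$ with

$$\int|1-e^{ix}|^2d\nu=4\sin^2\frac{\pi}{2m+2}.$$

Hence $\int|x|\,d\nu\le5/m$, and $\rho(T_m(v))\ge\|v\|/2$ when $m\ge10R(v)$. It follows that

$$\rho(T_n(v))\le2\rho(T_m(v))\qquad\text{for } m=\min\{n,\lceil10R(v)\rceil\}. \tag{13}$$

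Fix $u\in\mathcal U$, and put $v=\hat u-u$ and $R=\max\{R(u),R(\hat u)\}$. Since $R(v)\le2R$, the integer $m$ in (13) satisfies $s_m\le s_{21R}\le Cs_R$. Since $\operatorname{Crit}(\hat u)\le\operatorname{Crit}(u)$, we also have $\tau s_R\le\operatorname{Crit}(u)$. Thus

$$\rho(T_m(v))\le\operatorname{Crit}(\hat u)+\operatorname{Crit}(u)+2\tau s_m\le C\operatorname{Crit}(u).$$

By (13), $L(\hat u)\le L(u)+C\operatorname{Crit}(u)$. Finally, $\rho(\hat\Gamma_k-T_k(u))\le N_k+L(u)$ for every $k\le n$, so $\operatorname{Crit}(u)\le L(u)+Z+\tau s_{R(u)}$. □

### Corollary 2

*Proof.* Suppose $u=1/|a|^2$ is an AR($p$) density with $1/C\le u\le C$, where $a$ has no zeros in $|z|\le1$. The sum defining $R(u)$ equals $\deg a-2\operatorname{Re}(za'/a)$. Bernstein's inequality therefore gives $R(u)\le C'(p+1)$.

(a) Apply Theorem 5 with the candidate from Theorem 3(a), whose penalty is $O_p(r_n)$. For an AR or MA density of fixed order, use instead a fixed-order candidate, with Corollary 1(a) or the deterministic bound behind (8). In each case $Z=O_p(n^{-1/2})$ by Lemma 1.

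(b) By Lemma 1, (A1) and (A2), $\rho(\hat\Gamma_{\lceil\sqrt n\rceil})-\|f\|\to0$ in probability, uniformly. So $2C_0\|f\|\le\tau\le4C_0F$ with probability tending to one. Theorem 5 holds pathwise and therefore applies to this random $\tau$, with $K=2\|f\|$.

On $\Omega$, (7), (9) and the bounds on $R$ show that $s_{R(u)}\le CL(u)$ for both the AR and the BT oracle. By (7), $Z$ is also $O_p$ of either oracle loss. Inserting each oracle in Theorem 5, and using the argument of (a) for $r_n$, proves both claims. □
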